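# Opening and Protecting Service Centers against Quantal Response: Approximation Schemes without the Minimax Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Mai and Sinha model safe vaccine delivery as a Stackelberg game. A defender opens a subset of centers and protects them, under regional caps, against a logit adversary. Their polynomial time guarantee needs bounded payoffs and a minimax equality that they prove under a uniqueness hypothesis. We remove both assumptions. With defender payoffs scaled to $[0,1]$, we deterministically compute a strategy within additive error $\epsilon$ of optimal on every instance in time $O^*(\epsilon^{-3/2})$, where $O^*$ hides a polynomial in the input length and $\log(1/\epsilon)$. The exponent falls to $1$ if the adversary's sensitivity to coverage is bounded, to $2/3$ if the number of regions is fixed, and to $1/2$ if both hold. Lowering any of these last three exponents would solve Subset Sum with target $\sigma$ in time $O^*(\sigma^{1-\gamma})$ for some $\gamma>0$. We also show that the minimax equality is NP-hard to decide and fails on an open set of payoffs.

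## 1 Introduction

A vaccination campaign in an unsafe area must decide which temporary centers to open and how to guard them. Mai and Sinha [10] combined these decisions in one game against a quantal response adversary. Their central theorem [10, Theorem 3] exchanges a maximum over finitely many sets with a minimum over dual variables, provided that the maximizing set is unique at every optimal dual point. Under this hypothesis, and with bounded payoffs, they obtain an $O(\epsilon)$-optimal strategy in time roughly $n/\epsilon$ for $n$ candidate centers. When the exchange fails, their hybrid algorithm solves mixed integer programs and has no polynomial time bound.

Our *first contribution* is the polynomial time guarantee without either assumption. The payoffs and the rationality parameter $\lambda$ may be arbitrary numbers written in binary, and all constraints are met exactly.

Our *second contribution* is a better dependence on the accuracy. We never exchange max and min. We use only the multipliers of an optimal set, which always exist. Moving coverage between centers with equal multipliers causes a second-order loss, and this permits coarse dynamic programs. Let $L$ be the number of regions. Let $\Lambda$ be the larger of $1$ and $\lambda$ times the largest gap between the adversary's reward and penalty at a center. Our running times are:

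| | $L$ fixed | $L$ arbitrary |
|---|---|---|
| $\Lambda$ bounded | $O^*(\epsilon^{-1/2})$ | $O^*(\epsilon^{-1})$ |
| $\Lambda$ arbitrary | $O^*(\epsilon^{-2/3})$ | $O^*(\epsilon^{-3/2})$ |

The hidden polynomials are large, and in the first column their degree depends on $L$. These are worst-case guarantees. We do not claim to beat the heuristic of [10] in practice or in its dependence on $n$.

In summary, we prove:

1. A fully polynomial additive approximation scheme for all instances (Theorem 1).
2. Faster schemes for bounded $\Lambda$ and for fixed $L$ (Theorems 2 and 3).
3. NP-hardness of exact optimization, and reductions from Subset Sum that match the exponents $1/2$, $2/3$ and $1$ (Theorem 4).
4. That the minimax equality is NP-hard to decide and is not generic (Theorem 5).

Four routine lemmas are proved in the appendix.

### 1.1 Related Work

**Stackelberg Security Games.** For a fixed set of targets, Yang, Ordóñez and Tambe [17] solve the game by binary search and convex optimization. For selectable targets, the closest work after [10] that we know is by Pham et al. [13]. They treat more general sums of ratios and obtain error $O(1/K)$ from mixed integer programs with $K$ grid points, which do not give a polynomial running time.

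**Assortment and Pricing.** Wang [16] optimizes an assortment jointly with unconstrained prices. Approximation schemes are known when the prices are fixed [6, 11] or the assortment is fixed [15]. Recent work on the constrained joint problem again uses piecewise linear reformulations [14].

**Knapsack Problems.** Our threshold problem is related to concave knapsack [8] and to continuous knapsack with a cardinality bound [5]. For bounded payoffs, a uniform grid and textbook dynamic programming already give time $O^*(\epsilon^{-2})$. Our contribution lies in handling unbounded $\Lambda$ and in the exponents. We borrow profit scaling [9], monotone matrix searching [3] as applied to knapsack in [4], and pairwise transfers in the style of pipage rounding [2].

Abboud et al. [1] excluded $O^*(\sigma^{1-\gamma})$ time for Subset Sum under the Strong Exponential Time Hypothesis. A refutation of even the ordinary Exponential Time Hypothesis was announced in 2026 [12]. We therefore state our fine-grained results as reductions only.

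## 2 Model and Problem Formulation

**Action spaces.** The $n$ candidate centers are partitioned into regions $\mathcal K_1,\dots,\mathcal K_L$. A strategy is a set $S$ of centers with a coverage vector $x\in[0,1]^S$. The *load* of region $l$ is $\sum_{j\in S\cap\mathcal K_l}x_j$. A strategy is *feasible* if:

- $N_P\le|S|\le C$, and $S$ meets every region;
- the load of each region $l$ is at most its cap $\beta_l$;
- the total load is at most $m$.

The *slack* of a region is its cap minus its load. A region with no slack is *tight*.

**Utilities.** An attack on $j$ gives the defender $U_j(x_j)=l^d_j+w^d_jx_j$ and the adversary $r^a_j-w^a_jx_j$. Put
$$a_j=\lambda w^a_j,\qquad N_j(x)=e^{\lambda r^a_j-a_jx},\qquad D(S,x)=\sum_{j\in S}N_j(x_j).$$
The adversary attacks $j\in S$ with probability $N_j(x_j)/D(S,x)$. We have $\Lambda=\max\{1,a_1,\dots,a_n\}$.

**Stackelberg equilibrium.** Let $\mathrm{OPT}$ be the maximum over feasible strategies of
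$$\mathcal F(S,x)=\frac{\sum_{j\in S}N_j(x_j)U_j(x_j)}{D(S,x)}.$$
A feasible strategy is *$\epsilon$-optimal* if $\mathcal F\ge\mathrm{OPT}-\epsilon$.

All data are rational, $\lambda,w_j^a,w_j^d>0$, and a feasible strategy exists. We may assume $m,\beta_l\le n$. We scale the defender's payoffs affinely into $[0,1]$, so $\epsilon\in(0,1)$ is measured relative to their range. Running times count bit operations, and all our algorithms are deterministic.

## 3 Guaranteed Approximation on Every Instance

### 3.1 Binary Search and Normalization

As in [7, 10], fix a threshold $\delta\in[0,1]$ and consider
$$G(S,x)=\sum_{j\in S}N_j(x_j)\,(U_j(x_j)-\delta)=D(S,x)\,(\mathcal F(S,x)-\delta).$$
A *test* at $\delta$ either returns a feasible strategy with $\mathcal F\ge\delta-\epsilon/2$ or fails. It may fail only if $\mathrm{OPT}<\delta$. Run binary search on the multiples of $\epsilon/2$, counting those above $1$ as failures. It finds a success immediately below a failure, and the strategy of that success is $\epsilon$-optimal. So it suffices to implement a test.

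The $j$th summand of $G$ increases up to
$$\bar u_j=1/a_j+(\delta-l_j^d)/w_j^d$$
and decreases afterwards. Let $u_j$ be the point of $[0,1]$ nearest to $\bar u_j$. Truncating $x_j$ at $u_j$ preserves feasibility and does not decrease $G$.

For the analysis, assume $\mathrm{OPT}\ge\delta$ and fix a maximizer $(S,x^*)$ of $G$ with $x^*\le u$. Then $G(S,x^*)\ge0$. To *guess* a quantity means to try all its values and keep the best outcome. Whatever the guesses, our procedures output only feasible strategies, each with a computed lower bound on its value.

Guess the *anchor*, a center of $S$ with the largest $N_j(u_j)$. Delete all centers with a larger value. Scale all $N_j$ by a common factor so that the anchor's value is $1$, and require every output to contain the anchor. Every output then has $D\ge1$ after truncation. It therefore suffices to find an output with $G\ge-\epsilon/2$.

Define $g_j(x)=N_j(x)(U_j(x)-\delta)$ on $[0,u_j]$, and $g_j(x)=g_j(u_j)$ for $x>u_j$. We maximize $\sum_j g_j(x_j)$ and truncate at the end.

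**Lemma 1.** *Each $g_j$ is concave, nondecreasing and at most $1$. Its restriction to $[0,1]$ is continuously differentiable and satisfies:*

1. *$|g_j''|\le3a_j(1+g_j')$, except possibly at $u_j$;*
2. *$-g_j'\le a_jg_j\le e$ if $u_j>0$;*
3. *$g_j'\le8+2a_j|g_j|$.*

Since $G(S,x^*)\ge0$, it follows that $|g_j(x_j^*)|\le n$ for $j\in S$.

We compute with rational substitutes for the $g_j$. Call a function *simple* if it has the following properties. It is concave, nondecreasing and piecewise linear on a closed half-line in $[0,\infty)$, possibly empty, and equals $-\infty$ elsewhere. It is constant on $[2,\infty)$. Its breakpoints lie on a uniform grid whose mesh has $O^*(1)$ bits, and its grid values are rationals computable in time $O^*(1)$.

**Lemma 2.** *For $\xi\in(0,1)$ with $O^*(1)$ bits, one can construct simple functions $\tilde g_j\le g_j$ such that $\tilde g_j(x)\ge g_j(x)-\xi$ whenever $g_j(x)\ge-2n$.*

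### 3.2 Dynamic Programming under Regional Caps

We use the following standard form of monotone matrix searching [3, 4].

**Lemma 3.** *Let $\phi$ be concave and finite on a given closed interval, and $-\infty$ elsewhere. Given $M$ pairs $(s_i,v_i)$ and $M'$ queries $q$, all maxima $\max_i\{v_i+\phi(q-s_i)\}$ can be found with $O((M+M')\log(M+M'))$ evaluations and comparisons.*

Given simple functions $f_j$, a mesh $h>0$, an integer $Z$ and $\kappa\in\{0,1\}$, define for each integer *index* $z\in[-Z,Z]$
$$b_j(z)=\min\{b\ge0:\ f_j(b)+\kappa b\ge zh\},\tag{1}$$
with $\min\emptyset=\infty$. The function $b_j$ is convex and nondecreasing. Binary search computes it exactly in time $O^*(1)$.

Consider a table that stores the least resource for each number of chosen centers and each total index. To *insert* center $j$, take the $(\min,+)$ convolution with $b_j$ and raise the count by one. Unless $j$ is compulsory, also take the minimum with the old table. By Lemma 3, an insertion costs $O^*(Z)$.

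**Theorem 1.** *On every instance, an $\epsilon$-optimal strategy can be computed in time $O^*(\epsilon^{-3/2})$.*

*Proof.* Take $\xi=1/\lceil4n/\epsilon\rceil$, $f_j=\tilde g_j$, $\kappa=0$, $h=\xi$ and $Z=3n/\xi$. The indices $z_j=\lfloor\tilde g_j(x_j^*)/\xi\rfloor$ satisfy $b_j(z_j)\le x_j^*$ and $\xi\sum_{j\in S}z_j\ge-2n\xi\ge-\epsilon/2$. So it suffices to compute the least resource for each count and total index, subject to the regional constraints.

By insertions, compute the least resource $B_{l,k}(z)$ for $k\ge1$ centers of region $l$ with total index $z\in[-kZ,kZ]$. This is nondecreasing in $z$. Hence $B_{l,k}(z)\le\beta_l$ is equivalent to a condition $z\le z_{l,k}$. To append region $l$ to a row $W$ of the table for the earlier regions, we need, for all $z'$,
$$\min\{W(i)+B_{l,k}(z):\ i+z=z',\ z\le z_{l,k}\}.$$

Cut $W$ into intervals of length $s=\lceil\sqrt Z\rceil$. For the interval starting at $i_0$, insert the centers of region $l$ into the restriction of $W$ to that interval. This gives its convolution with $B_{l,k}$ in time $O^*(Z)$. Keep only the outputs $z'\le i_0+z_{l,k}$, all of whose terms respect the cap.

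An allowed pair $(i,z)$ is missed only if $z_{l,k}-s<z\le z_{l,k}$. Examine those pairs directly. Both steps take total time $O^*(Z^{3/2})$. ∎

## 4 Faster Schemes via Local Duality

### 4.1 A General Structure Lemma

Round $\Lambda$ up to a power of $4$. Let $\xi$ be a power of $1/64$ with $\xi\le c\,\epsilon/n^{24}$, where $c$ is a sufficiently small absolute constant. Set
$$A=\min\{\Lambda,\xi^{-1/3}\},\qquad T=\sqrt{A/\xi},\qquad E=10^3n^6\xi.$$
Then $A/T^2=\xi$ and $A/T=\xi T\le\xi^{1/3}$. If $A<\Lambda$, then also $1/(A\xi)=T$. Our losses will be $O(n^2E)\le\epsilon/2$.

Divide the regions into *groups*. Each region that is tight under $x^*$ forms its own group. All other regions form the *slack group*. For a group, let $\nu$ be the largest $g_j'(x_j^*)$ among its selected centers with $x_j^*<1$, or $0$ if there are none.

A small transfer of coverage within a group respects all caps. Optimality therefore gives $g_j'(x_j^*)\ge\nu$ whenever $x_j^*>0$. By concavity, every $j\in S$ satisfies
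$$\tilde g_j(y)\le g_j(y)\le c_j+\nu y\quad(y\ge0),\qquad\text{where } c_j=g_j(x_j^*)-\nu x_j^*.\tag{2}$$

Lemma 1 gives $\nu\le8+2n\Lambda$. Let $\rho$ be the power of two in $[1+\nu,2(1+\nu))$, and let $\eta=1/(\rho T)$. There are $O^*(1)$ possible values of $\rho$. The symbols $\nu,\rho,\eta$ always refer to the group under discussion.

A center is *soft* if $a_j\le A\rho$, and *stiff* otherwise. A selected soft center is *loose* if its coverage lies in $(0,1)$. A stiff center is *light* if $|\tilde g_j(1)|\le3/A$.

**Lemma 4.** *Let $j\in S$.*

1. *Suppose that $y=x_j^*$, or that $j$ is loose under $x^*$ and $y\in[0,1]$ satisfies $|y-x_j^*|\le12n^3\eta$. Then $g_j(y)\ge-2n$ and $\tilde g_j(y)\ge c_j+\nu y-E$.*
2. *If $j$ is light, then $|\tilde g_j(x_j^*)|\le4/A$. If $j$ is stiff but not light, then $x_j^*\in\{0,1\}$.*

Thus loose centers can absorb rounding errors, provided they have room to move. A *$\theta$-buffer* is a selected soft center with coverage in $[\theta,1-\theta]$. A region is *$\theta$-flexible* if it has a $\theta$-buffer and slack at least $\theta$. It is *rigid* if it has no loose center.

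**Lemma 5.** *There is a feasible $(S,x)$ with the same total load on each group as $x^*$. It differs from $x^*$ only at centers that are loose under $x^*$, and there by at most $11n^3\eta$. Under $x$:*

1. *The regions split into tight regions, a set $\mathcal R$ of rigid regions, and a set $\mathcal J$. Both $\mathcal R$ and $\mathcal J$ lie in the slack group.*
2. *If $|\mathcal J|\ge2$, every region of $\mathcal J$ is $\eta$-flexible.*
3. *Every region has an $\eta$-buffer or at most one loose center.*

*Proof.* To *$\theta$-drain* a region, lower each loose coverage $x_j$ to $x_j-\theta$ if $x_j\ge2\theta$, and to $0$ otherwise. This releases at most $2n\theta$ and leaves the region rigid or $\theta$-flexible.

Put $\theta=4n\eta$. Call a region of the slack group *finished* if it is tight, rigid or $\theta$-flexible. While two regions are unfinished, $\theta$-drain one of them continuously into the loose centers of the other. Stop when the drain is complete or the recipient becomes tight or rigid. Each round finishes a region, and finished regions take no part in later rounds. So no center moves by more than $2n^2\theta=8n^3\eta$.

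At most one unfinished region remains. If one remains and no region is $\theta$-flexible, let $\mathcal J$ consist of that region. Otherwise, $\eta$-drain the unfinished region, if any, into the buffer of a $\theta$-flexible region. The recipient gains at most $2n\eta$ and is still $\eta$-flexible. In this case let $\mathcal J$ consist of the $\eta$-flexible regions. In both cases the other regions are tight or rigid, which proves parts 1 and 2.

Finally, suppose a region has two loose centers and no $\eta$-buffer. Transfer coverage between the two until one reaches $0$, $\eta$, $1-\eta$ or $1$. This creates a buffer or removes a loose center, so repeating it gives part 3. These transfers change no load, and each affected center stays in $[0,\eta]$ or in $[1-\eta,1]$. The total movement of a center is at most $(8n^3+2n+1)\eta\le11n^3\eta$. ∎

Fix this $x$. Let $t_l$ be its load in region $l$, and put
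$$k_l=|S\cap\mathcal K_l|,\qquad \Gamma_l(t)=\nu t+\sum_{j\in S\cap\mathcal K_l}c_j.$$
Because the group totals are unchanged,
$$\sum_l\Gamma_l(t_l)=G(S,x^*)\ge0.\tag{3}$$

### 4.2 A Solution for Bounded Sensitivity

We try about $\epsilon^{-1/2}$ values of the multiplier. The saving comes from the fact that each grid load of a region is relevant to only a few of them.

**Theorem 2.** *On every instance, an $\epsilon$-optimal strategy can be computed in time $O^*(\Lambda^{O(1)}/\epsilon)$.*

*Proof.* Take the largest allowed $\xi\le\Lambda^{-3}$. Then $A=\Lambda$ and all centers are soft. Call a load $t\le\beta_l$ *basic* if it is an integer or equals $\beta_l$. Every region outside $\mathcal J$ has a basic load.

Compute the tables $B_{l,k}$ of Theorem 1 with this $\xi$, in time $O^*(1/\xi)$. Put
$$V_{l,k}(t)=\xi\max\{z:B_{l,k}(z)\le t\},\qquad V_l=V_{l,k_l}.$$
The table provides $k$ centers with load at most $t$ and value at least $V_{l,k}(t)$. Lemma 4 gives $V_l(t_l)\ge\Gamma_l(t_l)-2nE$.

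Guess a region $l_0\in\mathcal J$, or take any region if $\mathcal J$ is empty. We use dynamic programming to choose sizes and loads for the other regions. We complete each table entry by giving $l_0$ the remaining resource up to its cap, trying all permissible sizes.

*Case $|\mathcal J|\le1$.* Allow only basic loads. For each total count and each total of the values $V$, minimize the total load. Each region has $O^*(1)$ options, so this takes time $O^*(1/\xi)$. By (3), some completed entry has value at least $-2n^2E$.

*Case $|\mathcal J|\ge2$.* We claim that
$$|V_l(t)-\Gamma_l(t)|\le2nE\qquad(l\in\mathcal J,\ |t-t_l|\le\eta).\tag{4}$$
The lower bound on $V_l(t)$ follows by moving the buffer of $l$. Suppose the upper bound fails. Use the table's solution in region $l$, and change the buffer of another region of $\mathcal J$ by $t_l-t$. The result is feasible. By Lemma 4 and (3), its value exceeds $G(S,x^*)$, a contradiction.

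Guess $\rho$ and a multiple $\hat\nu\in[0,\rho]$ of $1/T$ with $|\hat\nu-\nu|\le1/T$. Put $\theta=\eta/(2n)$. For size $k$ in region $l$, allow the basic loads and those multiples $t$ of $\theta$ that satisfy $t+\theta\le\beta_l$ and
$$|V_{l,k}(t+\theta)-V_{l,k}(t)-\hat\nu\theta|\le5nE,\tag{5}$$
with both values finite. For each total count and each total of $\lfloor t/\theta\rfloor$, maximize the total of $V_{l,k}(t)-\hat\nu t$.

Let $t_l'$ be $t_l$ rounded down to a multiple of $\theta$ if $l\in\mathcal J$, and let $t_l'=t_l$ otherwise. These loads are allowed, by (4) and $\theta/T\le\xi$. Let $(k_l'',t_l'')$ be the choice stored in the same state as $(k_l,t_l')$. With all sums taken over $l\ne l_0$, we have $|\sum(t_l''-t_l')|\le n\theta$. Hence $d=\sum(t_l''-t_l)$ satisfies $|d|\le\eta$. Moreover,
$$\sum V_{l,k_l''}(t_l'')\ \ge\ \sum V_l(t_l')+\hat\nu\sum(t_l''-t_l')\ \ge\ \sum\Gamma_l(t_l)+\nu d-O(n^2E).$$
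Region $l_0$ can still receive $t_{l_0}-d$. By (4), this is worth at least $\Gamma_{l_0}(t_{l_0})-\nu d-2nE$. By (3), the total value is at least $-O(n^2E)$.

There are $O^*(\rho T)$ states, $O^*(\rho T)$ triples $(l,k,t)$, and $\rho T+1$ values of $\hat\nu$. A triple satisfies (5) for at most $1+10nET/\theta=O^*(\rho\Lambda)$ values of $\hat\nu$. Basic loads add $O^*(1)$ options for each value. All runs together therefore take time $O^*(\rho^3\Lambda T^2)=O^*(\Lambda^{O(1)}/\epsilon)$. ∎

### 4.3 A Solution for a Fixed Number of Regions

For fixed $L$ we avoid general convolutions altogether. We process the regions in order of increasing slack, and then a coarse estimate of the slacks suffices to enforce the caps exactly.

Fix some regions with rational caps $\beta_l'\le n$, prescribed sizes, compulsory centers, and functions $b_j$ as in (1). A *plan* chooses centers accordingly and gives each an index $z_j$ and the resource $b_j(z_j)$, respecting the caps. Its *cost* is $\sum b_j(z_j)$. Its *score* is
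$$h\sum z_j-\kappa\sum b_j(z_j)\ \le\ \sum f_j(b_j(z_j)).$$
Now attach a further simple function $\phi$ to a region $l_0$. An *extended plan* adds some $y\ge0$ to the cost and to the load of $l_0$, still respecting the cap, and adds $\phi(y)$ to the score.

**Lemma 6.** *Let $L$ be fixed.*

1. *In time $O^*(Z)$ one can list plans such that, for every plan, some listed plan has no greater cost and no smaller score.*
2. *Given a list $Q$ of budgets, in time $O^*(Z+|Q|)$ one can find for each $q\in Q$ an extended plan of cost at most $q$. It scores at least as much as every extended plan of cost at most $q$ in which $l_0$ has the largest slack. No output is required if no plan of the latter kind exists.*

*Proof.* Guess an order of the regions, renumbered $1,\dots,L'$, and numbers $\tau_1,\dots,\tau_{L'}$ from a set specified below. Put $H_i=\beta_1'+\dots+\beta_i'-\tau_i$. Maintain one table over the total index, and process region $i$ as follows.

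- Raise every entry to at least $H_i-\beta_i'$.
- Insert the centers of the region and retain the prescribed size.
- Discard entries above $H_i$.

A surviving entry has grown by at most $\beta_i'$ during the insertions, so the cap holds. Raising entries only overestimates cost. Thus every final entry yields a plan whose cost is at most that entry.

Now consider any plan. Order its regions by slack, $s_1\le\dots\le s_{L'}$, and put $\Sigma_i=s_1+\dots+s_i$, with $\Sigma_0=0$. Suppose that $\Sigma_{i-1}\le\tau_i\le\Sigma_i$ for all $i$. The plan's cost before region $i$ is then at least $H_i-\beta_i'$, and its cost after region $i$ is at most $H_i$. By induction, the entry at the plan's running index survives and never exceeds the plan's running cost.

Since all $b_j(z)$ have $O^*(1)$ bits, every nonzero slack is at least a known number $\zeta=2^{-O^*(1)}$. If $\Sigma_{i-1}=0$, take $\tau_i=0$. Otherwise $\Sigma_{i-1}\ge\zeta$, and the ordering gives $\Sigma_i\ge(1+1/L)\Sigma_{i-1}$. Hence suitable $\tau_i$ exist in
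$$\{0\}\cup\{\zeta(1+1/L)^r\le n^2:\ r=0,1,\dots\}.$$
This set has size $O^*(1)$, which proves part 1.

For part 2, put $l_0$ last. The bound $\zeta$ was not used for the last slack, so $y$ may be any real number. If $W$ is the final table, compute for each $q$
$$\max_z\big\{hz-\kappa W(z)+\phi\big(\min\{q,H_{L'}\}-W(z)\big)\big\}$$
by Lemma 3. Every finite term yields an extended plan within the budget and the caps. For the right guess, the comparison plan has total cost at most $\min\{q,H_{L'}\}$. At its index, $W(z)$ is at most its cost without $y$. The corresponding term is therefore at least its score. ∎

**Theorem 3.** *For every fixed $L$, an $\epsilon$-optimal strategy can be computed in time*
$$O^*\big(\min\{\sqrt{\Lambda/\epsilon},\ \epsilon^{-2/3}\}\big).$$

*Proof.* Take the largest allowed $\xi$. It suffices to run in time $O^*(T)$.

The *blocks* are $\mathcal R$, $\mathcal J$ and the individual tight regions of Lemma 5. Guess the blocks, the sizes $k_l$, and the value of $\rho$ for each block. We represent each block by plans with $Z=O^*(T)$. For each block we exhibit a plan that, together with any centers fixed beforehand, has cost at most $\sum t_l$ and score at least $\sum\Gamma_l(t_l)-O(nE)$. Here the sums run over the block. By Lemma 5, each block is of one of the following two kinds, and we guess which.

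*The block is $\mathcal R$, or one region with at most one loose center.* Guess the loose center $o$, if any, and put $\phi=\tilde g_o$. If there is none, put $\phi=0$ on $[0,\infty)$.

By Lemma 4, every selected center other than $o$ and the light centers has coverage $0$ or $1$. Guess how many have each coverage in each region. A dynamic program over these two counts finds the best such selection under $\tilde g$, among the centers that are neither light nor $o$. It includes the anchor if the anchor is one of these centers. Fix this selection and deduct it from the sizes, caps and budgets.

For the light centers use $f_j=\tilde g_j$, $\kappa=0$ and $h=\xi$. The indices $z_j=\lfloor\tilde g_j(x_j)/\xi\rfloor$ increase no load and lose at most $\xi$ each. Light centers exist only if $A<\Lambda$, and then $|z_j|\le4/(A\xi)=4T$. So $Z=4T$ gives the required plan, extended by $y=x_o$ if $o$ exists.

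*The block is one region with an $\eta$-buffer, or several $\eta$-flexible regions.* Guess a buffer in each region and a region $l_0$ of largest slack. We share each buffer among the selected centers of its region, so that even stiff centers can be rounded coarsely. For a region with size $k$ and buffer $o$, define
$$f_o(b)=\tfrac1k\tilde g_o(kb),\qquad f_j(b)=\max\big\{\tilde g_j(v)+\tfrac1k\tilde g_o(y):\ v+y/k\le b\big\}\quad(j\ne o).$$
These functions are simple, since the maximum can be found by binary search. Make $o$ compulsory. Any allocation to the $k$ chosen functions converts to coverages by giving $o$ the average of its $k$ arguments. This uses no more resource, and by concavity it loses no value.

Put $p_o=x_o/k$ and $\hat c_o=c_o/k$. For the other selected centers put $p_j=x_j+x_o/k$ and $\hat c_j=c_j+c_o/k$. Then
$$\hat c_j+\nu b-2E\le f_j(b)\le\hat c_j+\nu b\qquad(|b-p_j|\le\eta/n).\tag{6}$$
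The upper bound follows from (2). The lower bound follows from Lemma 4 by varying only the buffer's argument.

Take $\kappa=1$ and $h=1/(4n^2T)$. Our choice of $\xi$ and the bound $\xi T\le\xi^{1/3}$ give $2E\le h$. By (6), the continuous, strictly increasing function $f_j(b)+b$ rises on $[p_j,p_j+\eta/n^2]$ by at least
$$(1+\nu)\eta/n^2-2E\ \ge\ 1/(2n^2T)-h\ =\ h.$$
So this interval contains $b_j(z_j)$ for some integer $z_j$. On the interval, $|f_j(b)+b|=O(n)$, so $Z=O(n^3T)$ suffices.

Use the function $f_o$ of region $l_0$ as $\phi$, and reduce that region's size by one. Raise every other $p_j$ to $b_j(z_j)$. Subtract the total increase, which is at most $\eta/n$, from the argument of $\phi$. The cost is unchanged. Regions other than $l_0$ have enough slack for their increases. The load of $l_0$ does not increase, so it still has the largest slack. By (6), this extended plan scores at least $\sum\Gamma_l(t_l)-2nE$.

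*Combining the blocks.* Apply Lemma 6(2) to each tight region with budget $\beta_l$, and Lemma 6(1) to $\mathcal R$. For each listed solution of $\mathcal R$, subtract its cost and the tight regions' caps from $m$, discarding negative remainders. Query $\mathcal J$ with all these $O^*(T)$ remainders at once, using Lemma 6(2). By (3), the best combination has value at least $-O(n^2E)$. For fixed $L$ there are $O^*(1)$ combinations of guesses, so the total time is $O^*(T)$. ∎

## 5 Hardness and Limits of the Minimax Equality

Subset Sum asks whether some subset of $q$ given positive integers sums to a target $\sigma$.

**Theorem 4.** *Deciding whether $\mathrm{OPT}\ge1/2$ is NP-hard, even when $L=m=\lambda=1$ and all payoffs lie in $[-1,1]$. Further, suppose that $\epsilon$-optimal strategies can be computed in time $O^*(\epsilon^{-\alpha})$ in one of these settings:*

1. *$\alpha<1/2$, for $\Lambda=1$ and some fixed $L$;*
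2. *$\alpha<2/3$, for arbitrary $\Lambda$ and some fixed $L$;*
3. *$\alpha<1$, for $\Lambda=1$ and arbitrary $L$.*

*Then Subset Sum can be solved in time $\sigma^{1-\gamma}\,\mathrm{poly}(q)$ for some $\gamma>0$.*

*Proof.* Let the integers be $s_1,\dots,s_q\le\sigma$ with $q\ge2$, and append $q$ zeros. Put
$$R=(q+1)\sigma,\qquad M=qR+\sigma,\qquad p_j=(R+s_j)/M\quad(j\le2q).$$
A subset of the $p_j$ sums to $1$ exactly when it has $q$ elements and the corresponding $s_j$ sum to $\sigma$.

Create $2q$ *number centers* and $L+1$ *dummies*, with at least one dummy in each region. Set $p_j=0$ for dummies. Take $m=1$ and $N_P=C=k$, where $k=q+L+1$. For number centers, $p_j\ge1/(q+1)$, so $\pi_j=p_j-1/k$ lies in $[k^{-2},1]$. We use two variants.

- **I.** The number $L$ is fixed, all number centers lie in one region, and all caps are $1$. Let $\chi=0$, and let $a$ be an integer in $[1,\sqrt M]$.
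- **II.** Here $L=2q$, and region $j$ contains number center $j$ and has cap $p_j$. Let $\chi=a=1$.

Set $\lambda=a$ and $U_j=\frac12+\frac{v_j}{8a}$, where
$$\begin{aligned}N_j(x)&=e^{-a(x-p_j)},&v_j(x)&=\pi_j+(1+\chi+a\pi_j)(x-p_j)&&\text{for number centers},\\ N_j(x)&=e^{-x/4},&v_j(x)&=x/4-1/k&&\text{for dummies}.\end{aligned}$$
These formulas come from rational payoffs in $[-1,1]$, with $U_j\in[0,1]$ and $\Lambda=a$.

Let $\psi_j(x)=x-1/k-N_j(x)v_j(x)$. For a dummy, $\psi_j(0)=0$ and $(N_jv_j)'\le1/2$, so $\psi_j(x)\ge x/2$. For a number center, writing $d=x-p_j$,
$$\psi_j(x)=\pi_j\,\omega(ad)+d(1-e^{-ad})-\chi de^{-ad},$$
where
$$\omega(y)=1-(1+y)e^{-y}=\int_0^yse^{-s}\,ds\ \ge\ \tfrac16\min\{y^2,1\}.$$
All three terms of $\psi_j$ are nonnegative, because the caps force $d\le0$ when $\chi=1$. Every feasible strategy satisfies
$$\mathcal F=\frac12-\frac{\Psi}{8aD},\qquad\Psi=\Big(1-\sum_{j\in S}x_j\Big)+\sum_{j\in S}\psi_j(x_j)\ge0.\tag{7}$$
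In a yes-instance, choose the $q$ number centers of a solution and all dummies, with $x=p$. This gives $\mathcal F=1/2$.

Now suppose that $\sum_{j\in S}p_j\ne1$. This sum then differs from $1$ by at least $1/M$. So either $1-\sum x_j\ge1/(2M)$, or $|x_j-p_j|\ge1/(2kM)$ for some $j\in S$. The bounds on $\psi_j$ give $\Psi\ge\Delta$, where
$$\Delta=\frac{a^2}{24k^4M^2}\ \text{ in variant I},\qquad\Delta=\frac1{4kM}\ \text{ in variant II}.$$
In variant I we used $a^2\le M$.

Each $N_j$ is at most $8$ unless $j$ is a number center with $ad<-2$. In that case $N_j\le\omega(ad)\le k^2\psi_j$. Hence $D\le8k+k^2\Psi$. Since $\Delta\le1/k$, equation (7) gives
$$\mathcal F\le\frac12-\frac{\Delta}{72ak}.$$
Variant I with $L=a=1$ proves NP-hardness.

Take $\epsilon=\Delta/(100ak)$. In a yes-instance, every $\epsilon$-optimal strategy has $\sum_{j\in S}p_j=1$ and so reveals a solution. Up to a polynomial in $q$, the number $1/\epsilon$ equals $M^2$ in variant I with $a=1$. It equals $M^{3/2}$ in variant I with $a=\lfloor\sqrt M\rfloor$, and $M$ in variant II. Since $M=O(q^2\sigma)$, the three claims follow. ∎

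We return to the exchange of max and min. For a threshold $\delta$, let
$$\Phi(S,\nu,\mu)=\max_{x\in[0,1]^S}\Big\{G(S,x)-\nu\Big(\sum_{j\in S}x_j-m\Big)-\sum_l\mu_l\Big(\sum_{j\in S\cap\mathcal K_l}x_j-\beta_l\Big)\Big\}.$$
The equality used in [10], with $S$ ranging over the feasible sets, is
$$\max_S\min_{\nu,\mu\ge0}\Phi=\min_{\nu,\mu\ge0}\max_S\Phi.\tag{8}$$

**Theorem 5.** *Even for $L=m=\lambda=1$, deciding whether (8) holds is NP-hard. Moreover, (8) fails on a nonempty open set of payoffs and thresholds.*

*Proof.* Use variant I with $L=a=1$ and $\delta=1/2$. For every feasible set $S$ and every $x\in[0,1]^S$,
$$8G(S,x)=\sum_{j\in S} x_j-1-\sum_{j\in S}\psi_j(x_j).$$
If $\nu+\mu_1=1/8$, then $\Phi=0$ for every $S$. For arbitrary multipliers, the choice $x=p$ gives
$$\Phi\ge\Big(\frac18-\nu-\mu_1\Big)\Big(\sum_{j\in S}p_j-1\Big).$$
The last factor is negative for the $q$ appended zeros together with two dummies. It is positive for any $q+1$ number centers together with one dummy. So the right side of (8) is $0$.

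For each $S$ we may restrict to $x\le u$, where $G$ is concave. By strong duality, the left side of (8) is the maximum of $G$ over feasible strategies. This is $0$ in a yes-instance and negative otherwise, which proves NP-hardness.

Fix a no-instance. A small change in the payoffs and $\delta$ changes $G$ uniformly little. Each side of (8) moves by at most the same amount, so the gap persists. ∎

Thus a small random perturbation of the payoffs need not restore the uniqueness hypothesis of [10]. Also, unless $\mathrm P=\mathrm{NP}$, no efficiently checkable condition characterizes (8).

## 6 Conclusion

The center selection game can be approximated in polynomial time on every instance, with no uniqueness hypothesis and no bound on the adversary's rationality. For a fixed number of regions, the time is sublinear in $1/\epsilon$. Three of our four exponents match reductions from Subset Sum. When both $L$ and $\Lambda$ are unrestricted, a gap remains between the exponent $1$ of the reduction and the exponent $3/2$ of the algorithm. It also remains open whether our accuracy bounds can be combined with near-linear dependence on $n$.

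## References

1. A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *SODA*, 2019.
2. A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 2004.
3. A. Aggarwal, M. Klawe, S. Moran, P. Shor, R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 1987.
4. K. Axiotis, C. Tzamos. Capacitated dynamic programming: faster knapsack and graph algorithms. arXiv:1802.06440.
5. I. de Farias, G. Nemhauser. A polyhedral study of the cardinality constrained knapsack problem. *Mathematical Programming*, 2003.
6. A. Désir, V. Goyal, J. Zhang. Capacitated assortment optimization: hardness and approximation. *Operations Research*, 2022.
7. W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 1967.
8. D. Hochbaum. A nonlinear knapsack problem. *Operations Research Letters*, 1995.
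9. O. Ibarra, C. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 1975.
10. T. Mai, A. Sinha. Safe delivery of critical services in areas with volatile security situation via a Stackelberg game approach. arXiv:2204.11451. Conference version ("Securing Lifelines") in *AAAI*, 2023.
11. S. Mittal, A. Schulz. A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Operations Research*, 2013.
12. OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026, as cited in arXiv:2612.03668.
13. H. G. Pham, N. H. Duong, T. Mai, T. A. Ta, M. H. Ha. Joint binary-continuous fractional programming: solution methods and applications. arXiv:2211.02152.
14. H. G. Pham, T. Mai. Constrained assortment and price optimization under generalized nested logit models. arXiv:2601.04220.
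15. H. G. Pham, T. Mai. Constrained pricing under finite mixtures of logit. arXiv:2602.08119.
16. R. Wang. Capacitated assortment and price optimization under the multinomial logit model. *Operations Research Letters*, 2012.
17. R. Yang, F. Ordóñez, M. Tambe. Computing optimal strategy against quantal response in security games. *AAMAS*, 2012.

## A Deferred Proofs

### A.1 Proof of Lemma 1

Drop the subscript and write $w=w_j^d\le1$. We have $g(u)\le N(u)\le1$. If $u=0$, then $g$ is constant and the claims hold. Otherwise $u\le\bar u$, and on $[0,u]$,
$$g=wN\cdot(x-\bar u+1/a),\qquad g'=awN\cdot(\bar u-x)=wN-ag,\qquad g''=-a(wN+g').$$
So $g$ is nondecreasing and concave. If $u<1$, then $g'(u)=0$, which gives continuous differentiability.

The identity $ag=wN-g'$ gives $-g'\le ag\le wN$. If $g(x)>0$, then $u-x\le1/a$, so $N(x)\le e$. This proves part 2. Hence $wN=g'+ag\le g'+e$ and $|g''|\le a(2g'+e)$, which proves part 1.

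If $\bar u-x\le2/a$, then $wN\le e^2<8$. Otherwise the formula for $g$ gives $wN\le a|g|$. In either case $g'=wN-ag$ gives part 3. All three bounds persist on the constant piece. ∎

### A.2 Proof of Lemma 2

Let $\zeta$ be the largest power of two not exceeding $\xi/(32+32n\Lambda)$, and use the grid of mesh $\zeta$ on $[0,1]$. Each grid value of $g=g_j$ has the form $re^s$, where $r$ and $s$ are rationals with $O^*(1)$ bits. In time $O^*(1)$ we can either certify that it is below $-3n$ or approximate it to $O^*(1)$ bits.

By binary search, find a grid point $x_0$ such that $g(x_0)\ge-4n$ and $g<-3n$ at all earlier grid points. If instead we certify $g(1)<-3n$, take $\tilde g\equiv-\infty$.

At each grid point $x\ge x_0$, let $\tilde g(x)$ be a deterministically computed rational within $\xi\zeta^2/16$ of
$$g(x)-\tfrac\xi4-\tfrac\xi4(1-x)^2.$$
Interpolate linearly, extend by a constant beyond $1$, and put $\tilde g=-\infty$ before $x_0$.

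The displayed values have first differences at least $\xi\zeta^2/4$ and second differences at most $-\xi\zeta^2/2$. So $\tilde g$ is nondecreasing and concave. It is at most $g$ at the grid points, and hence everywhere by concavity of $g$.

By Lemma 1, $g'\le8+8n\Lambda$ wherever $g\ge-4n$. If $g(x)\ge-2n$, rounding $x$ down to the grid therefore loses at most $\xi/4$, and the rounded point is at least $x_0$. The total error is at most $\xi/4+\xi/2+\xi/16<\xi$. ∎

### A.3 Proof of Lemma 3

Sort the $s_i$ and the queries, keeping the largest $v_i$ among equal $s_i$. Use binary search to set aside the queries that have no finite term. For $q<q'$ and $s<s'$, concavity gives
$$\phi(q-s)+\phi(q'-s')\ge\phi(q-s')+\phi(q'-s).$$
Hence the leftmost maximizer is nondecreasing over the remaining queries. Solve the median query by a scan, and recurse on the two sides of its maximizer. Each level of the recursion takes $O(M+M')$ evaluations. ∎

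### A.4 Proof of Lemma 4

For part 1, the case $y=x_j^*$ follows from Lemma 2. Otherwise $j$ is loose, so $g_j'(x_j^*)=\nu$. Put $r=12n^3$. By Lemma 1, the function $\ln(1+g_j')$ is $3a_j$-Lipschitz on $[0,1]$. Also,
$$3a_jr\eta\le3rA/T\le3r\xi^{1/3}\le1.$$
Between $x_j^*$ and $y$ we therefore have $1+g_j'\le e\rho$ and $|g_j''|\le3eA\rho^2$. It follows that
$$g_j(y)\ge c_j+\nu y-\tfrac{3e}2A\rho^2r^2\eta^2\ge c_j+\nu y-720n^6\xi.$$
The right side is at least $-n-r/T-720n^6\xi\ge-2n$. Lemma 2 now gives the bound on $\tilde g_j(y)$.

For part 2, let $j$ be stiff, and note that $\xi\le1/A$. If $u_j>0$ and $x_j^*<1$, then $g_j'(x_j^*)\le\nu$, and Lemma 1 gives
$$-1/A\le-\nu/a_j\le g_j(x_j^*)\le g_j(1)\le e/a_j\le e/A.$$
So $j$ is light and $|\tilde g_j(x_j^*)|\le3/A$. In the remaining cases, $x_j^*\in\{0,1\}$ and $g_j(x_j^*)=g_j(1)$. Then $|\tilde g_j(x_j^*)-\tilde g_j(1)|\le\xi$, which gives the bound $4/A$ if $j$ is light. ∎
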